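\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Guaranteed Envy-Freeness with Contiguous Portions:\\
Finite versus Finite Bounded Cake-Cutting Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of guaranteed envy-freeness (DGEF) of a proportional cake-cutting protocol, introduced by Lindner and Rothe, counts the ordered pairs of players that are free of envy in the worst case. If each of $n\geq 3$ players must receive a single interval, no finite protocol attains the maximum of $n(n-1)$, and the best guarantee known so far is about $n^2/2$.

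We study deterministic proportional protocols with contiguous portions in the Robertson--Webb model. For positive valuations we give a \emph{finite} protocol under which every player envies only $O(\sqrt n\log^2 n)$ others, so that its DGEF is $(1-o(1))n^2$. In contrast, for large $n$ every \emph{finite bounded} protocol leaves at least $n^2/300$ envy-relations in the worst case, even with only two distinct positive valuations. If intervals may have value zero, this quadratic bound holds for all finite protocols. With positive valuations, finite protocols still cannot avoid $\Omega(n)$ envy-relations.
\end{abstract}

\section{Introduction}

Cake-cutting is the problem of dividing a heterogeneous divisible resource among $n$ players who value its parts differently. A division is proportional if every player receives at least $1/n$ of the cake by his or her own measure, and it is envy-free if nobody prefers another player's portion. A protocol learns the valuations by asking questions. It is \emph{finite} if it always stops, and \emph{finite bounded} if the number of questions is bounded in terms of $n$ alone.

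Lindner and Rothe~\cite{LR09} asked how much envy-freeness must be given up in exchange for finite boundedness. They defined the degree of guaranteed envy-freeness (DGEF) of a proportional protocol as the worst-case number of ordered pairs of players in which the first does not envy the second. They showed that the Last Diminisher protocol~\cite{Ste48} has a DGEF of $2+n(n-1)/2$, and they designed a finite bounded protocol with a DGEF of $1+\lceil n^2/2\rceil$. If a portion may consist of arbitrarily many pieces, we now know that nothing has to be given up: Aziz and Mackenzie~\cite{AM16} found a finite bounded envy-free protocol, and polynomially many queries suffice~\cite{Azi26}.

When land or time is divided, however, each player usually needs one contiguous portion. Contiguous envy-free divisions exist~\cite{Str80,Woo80}, but Stromquist~\cite{Str08} proved that no finite protocol always finds one for three or more players. Some envy is thus unavoidable, and the DGEF measures how much. Stromquist's theorem forces a single envy-relation, whereas Last Diminisher, which dates from the 1940s, permits about $n^2/2$ of them. We know of no earlier result that narrows this gap asymptotically.

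We show that the answer depends on boundedness. Consider deterministic proportional protocols with contiguous portions, and assume, as Lindner and Rothe do, that every interval has positive value to every player. Then a finite protocol can guarantee all but a vanishing fraction of the envy-free-relations, and it can do so for each player separately: nobody envies more than $O(\sqrt n\log^2 n)$ others. A finite bounded protocol must lose a constant fraction of the envy-free-relations for large $n$, however fast its query bound grows. The positivity assumption is also necessary, since without it every finite protocol loses a constant fraction.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:protocol} presents and analyzes the finite protocol. The impossibility results are proved in Section~\ref{sec:lower}. Section~\ref{sec:related} discusses earlier work and the origins of our tools, and Section~\ref{sec:concl} lists what remains open.

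\section{Preliminaries and Notation}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. The cake is $C=[0,1]$. Player $p_i$, $i\in[n]$, has an additive valuation $v_i$ given by $v_i(x,y)=F_i(y)-F_i(x)$, where $F_i$ is continuous and nondecreasing with $F_i(0)=0$ and $F_i(1)=1$. The valuation is \emph{positive} if $F_i$ is strictly increasing. Valuations are assumed to be positive unless we explicitly call them \emph{nonnegative}. Single points have no value, so we ignore shared endpoints of intervals.

A \emph{division} partitions the whole cake into finitely many intervals and assigns each of them to a player. The intervals assigned to $p_i$ form the \emph{portion} $C_i$. The division is \emph{contiguous} if each portion is one interval, and \emph{proportional} if $v_i(C_i)\geq 1/n$ for all $i$. An ordered pair $(p_i,p_j)$ with $i\neq j$ is an \emph{envy-relation} if $v_i(C_i)<v_i(C_j)$, and an \emph{envy-free-relation} otherwise.

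We use the query model of Robertson and Webb~\cite{RW98}. An \emph{evaluation query} asks for $F_i(x)$. A \emph{cut query} asks for the least $x$ with $F_i(x)=q$. A query about an interval that does not start at $0$ can be simulated by two such queries. All protocols in this paper are deterministic, and players answer truthfully. The next query and the final division may be arbitrary functions of the answers received.

\begin{definition}
A protocol for $n$ players is \emph{finite} if it stops on every profile of valuations. It is \emph{finite bounded} if there is an $N$ such that it stops after at most $N$ queries on every profile. It is \emph{contiguous} or \emph{proportional} if all its divisions are.
\end{definition}

\begin{definition}[Lindner and Rothe~\cite{LR09}]
The \emph{DGEF} of a proportional protocol is the minimum, over all profiles, of the number of envy-free-relations in the division it produces.
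\end{definition}

\section{Degrees of Guaranteed Envy-Freeness for Contiguous Protocols}\label{sec:results}

Our first result is that finite protocols can remove almost all envy.

\begin{theorem}\label{thm:finite}
Let $n\geq4$, $r\in[n]$, and $\varepsilon>0$. For positive valuations there is a finite contiguous proportional protocol each of whose divisions has the following properties.
\begin{enumerate}
\item There is a set of $O((n/r)\log^4 n)$ players such that every player envies fewer than $r$ players outside this set. The implied constant is absolute.
\item For all $i$ and $j$, we have $v_i(C_j)\leq v_i(C_i)+\varepsilon$.
\end{enumerate}
In particular, for $r=\min\{n,\lceil\sqrt n\log^2n\rceil\}$ every player envies $O(\sqrt n\log^2 n)$ others, and the DGEF is $n(n-1)-O(n^{3/2}\log^2n)$.
\end{theorem}

The second result shows that this protocol can neither be made bounded nor be extended to nonnegative valuations. It applies to contiguous protocols, and it even allows a small linear number of additional cuts.

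\begin{theorem}\label{thm:bounded}
Let $n$ be sufficiently large. Consider a proportional protocol whose divisions consist of at most $n+n/500$ intervals.
\begin{enumerate}
\item If it is finite bounded for positive valuations, then its DGEF is at most $n(n-1)-n^2/300$.
\item If it is finite and proportional for all nonnegative valuations, then its DGEF over these valuations is at most $n(n-1)-n^2/300$.
\end{enumerate}
In both cases, profiles with only two distinct valuations suffice.
\end{theorem}

Finally, some loss is unavoidable in the setting of Theorem~\ref{thm:finite} as well.

\begin{theorem}\label{thm:linear}
For $n\geq10$ and positive valuations, every finite contiguous proportional protocol has a DGEF of at most $n(n-1)-\lfloor n/2\rfloor/2$.
\end{theorem}

Table~\ref{tab:summary} summarizes the situation. In its two quadratic rows, the upper bound is attained by Last Diminisher. That protocol is contiguous when each piece is cut from the left end of the remaining cake and trimmed from the right.

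\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l||c|l|}
\hline
Portions & Protocols & Valuations & Envy-relations & Established via\\
\hline\hline
arbitrary & finite bounded & nonnegative & $0$ & \cite{AM16}\\
\hline
contiguous & finite bounded & positive & $\Theta(n^2)$ & Theorem~\ref{thm:bounded}\\
\hline
contiguous & finite & nonnegative & $\Theta(n^2)$ & Theorem~\ref{thm:bounded}\\
\hline
contiguous & finite & positive & $O(n^{3/2}\log^2n)$ & Theorem~\ref{thm:finite}\\
 & & & $\Omega(n)$ & Theorem~\ref{thm:linear}\\
\hline
\end{tabular}
\caption{Worst-case number of envy-relations of the best proportional protocol in each class.}
\label{tab:summary}
\end{table}

\section{A Finite Protocol with an Asymptotically Optimal DGEF}\label{sec:protocol}

This section proves Theorem~\ref{thm:finite}. Fix $n$, $r$, and $\varepsilon$, and put
\[
L=\lceil 3\ln n\rceil,\qquad
K=2+16L\,\frac nr\,(\ln n)(1+\ln n)(1+\log_2n)=O\Bigl(\frac nr\log^4n\Bigr).
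\]
Call a contiguous proportional division \emph{acceptable} if it has the two properties of Theorem~\ref{thm:finite}, with a set of at most $K$ players in the first property.

\subsection{The Protocol}

Figure~\ref{fig:protocol} shows the protocol. It generates more and more marks, until some of them form an acceptable division. The work lies in showing that this always happens.

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{118mm}|}
\hline
\textbf{Input:} & Players $p_1,\dots,p_n$ with positive valuations.\\
\textbf{Output:} & An acceptable division.\\[1mm]
\textbf{Step 1.} & Set $M:=\{0,1\}$ and $k:=1$.\\
\textbf{Step 2.} & Form all linear combinations of the numbers $F_i(x)$, $i\in[n]$, $x\in M$, whose coefficients are fractions with numerator and denominator at most $k$ in absolute value.\\
\textbf{Step 3.} & For each such combination $q\in[0,1]$, let each player $p_i$ mark the point $F_i^{-1}(q)$. Add these marks to $M$, and let all players evaluate them.\\
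\textbf{Step 4.} & If some acceptable division has all its cuts in $M$, output it. Otherwise, increase $k$ by one and return to Step~2.\\
\hline
\end{tabular}
\caption{A finite contiguous proportional protocol.}
\label{fig:protocol}
\end{figure}

Fix a profile. A point is \emph{reachable} if it would eventually enter $M$ were the protocol never to stop. A value is \emph{reachable} if it is a rational linear combination of numbers $F_i(x)$ with $x$ reachable. If $q\in[0,1]$ is a reachable value, then $F_i^{-1}(q)$ is a reachable point. In particular, all rational values are reachable, and reachable points are dense. We must show that some acceptable division has only reachable cuts.

The idea is as follows. A cut query lets one player create one exact tie. An envy-free division may rely on ties that depend on each other circularly, and then no order of queries produces it. We therefore let players slightly \emph{discount} some intervals. A discounted interval may end up being envied, but its tie no longer has to be exact. Section~\ref{sec:rule} gives a rule for choosing discounts such that the remaining ties can be created one after another. Section~\ref{sec:fixed} finds a division that agrees with this rule and has reachable cuts.

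\subsection{Which Ties to Give Up}\label{sec:rule}

Cuts $0=x_0\leq x_1\leq\dots\leq x_n=1$ define $n$ intervals, and $[x_{j-1},x_j]$ is said to be in \emph{position} $j$. We regard a set $G\subseteq[n]\times[n]$ as a bipartite graph on $2n$ vertices, in which $(i,j)$ joins player $i$ to position $j$. Let $G^+$ be obtained from $G$ by deleting all edges of the players whose degree is less than $r$.

For such a graph $H$ and a set $S$ of players, let $\delta_H(S)$ be the set of positions that have a neighbor in $S$ and a neighbor outside $S$. The \emph{weight} of position $j$ is
\[
w_j(H)=\max\bigl\{1/|\delta_H(S)| \;:\; S\subseteq[n],\ j\in\delta_H(S)\bigr\},
\]
and $w_j(H)=0$ if $j$ has fewer than two neighbors.

We define \emph{segments} recursively. The set $\{2,\dots,n-1\}$ is a segment. The \emph{middle} of a segment is its lower median, and the nonempty parts to the left and to the right of the middle are again segments. This gives at most $1+\log_2n$ levels, each consisting of disjoint segments. A segment is \emph{overloaded} in $H$ if its total weight exceeds $1/L$. Let $J(H)$ consist of the positions $1$ and $n$ and the middles of all overloaded segments. Our rule discounts the pairs in
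\[
\Gamma(G)=(G\setminus G^+)\ \cup\ \bigl([n]\times J(G^+)\bigr).
\]

For reasons of continuity, we will have to apply this rule to the graphs of near-ties for all tolerances at once. These graphs form a chain, and the first lemma says that an entire chain causes few discounts.

\begin{lemma}\label{lem:chain}
Let $G_1\subseteq\dots\subseteq G_T$ and $J^*=\bigcup_tJ(G_t^+)$. Then $|J^*|\leq K$, and for each player $i$ there are fewer than $r$ positions $j\notin J^*$ with $(i,j)\in\bigcup_t\Gamma(G_t)$.
\end{lemma}

\begin{proof}
For the second claim, note that all pairs in question are edges of the last $G_t$ in which $i$ has degree less than $r$.

For the first claim, put $H_t=G_t^+$. These graphs again form a chain. Let $w_j^*=\max_tw_j(H_t)$ and $p=(2\ln n)/r$. We show that, for every integer $\kappa\geq1$, the set $W=\{j:w_j^*\geq1/\kappa\}$ satisfies
\begin{equation}\label{eq:weak}
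|W|\leq8\kappa pn.
\end{equation}
This is trivial if $\kappa p\geq1/8$, so assume $\kappa p<1/8$.

For each $j\in W$, fix an index $t_j$ and a set $S_j$ such that $\delta_j=\delta_{H_{t_j}}(S_j)$ contains $j$ and has at most $\kappa$ elements. Fix neighbors $i_j\in S_j$ and $i'_j\notin S_j$ of $j$ in $H_{t_j}$. For each player $i$ that has an edge in some $H_t$, let $N_i$ be its neighborhood in the first such graph. Thus $|N_i|\geq r$.

Choose a set $R$ by including each position independently with probability $p$. Call $j\in W$ \emph{spoiled} if $\delta_j$ meets $R$, which happens with probability less than $1/8$. The probability that $R$ misses some $N_i$ is at most $ne^{-pr}=1/n\leq1/4$. By Markov's inequality, each of the events ``$|R|>4pn$'' and ``more than half of $W$ is spoiled'' has probability at most $1/4$. Fix an $R$ for which none of these three events occurs, and choose $\rho(i)\in N_i\cap R$ for each $N_i$.

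Associate with each unspoiled $j\in W$ an edge $e_j$ between $\rho(i_j)$ and $\rho(i'_j)$. Process these edges in order of nondecreasing $t_j$, and put each into one of $\kappa$ initially empty forests on the vertex set $R$ in which it closes no cycle. We claim that such a forest always exists.

To see this for $e_j$, color a position in $R$ black if it has a neighbor in $S_j$ in the graph $H_{t_j}$, and white otherwise. Since $R$ misses $\delta_j$, a player $i$ with an edge in $H_{t_j}$ belongs to $S_j$ exactly if $\rho(i)$ is black. Hence $e_j$ has ends of different colors. An earlier edge $e_{j'}$ has ends of different colors only if $j'\in\delta_j\setminus\{j\}$, so there are at most $\kappa-1$ such edges. One of the forests contains none of them, and $e_j$ closes no cycle there. It follows that $|W|/2\leq\kappa|R|\leq4\kappa pn$, which is~\eqref{eq:weak}.

Every nonzero $w_j^*$ is the reciprocal of an integer. By~\eqref{eq:weak}, the $k$th largest of the $w_j^*$ is therefore at most $8pn/k$, and $\sum_jw_j^*\leq8pn(1+\ln n)$. So each level has at most $8Lpn(1+\ln n)$ segments that are overloaded in some $H_t$. Summing over the levels gives $|J^*|\leq K$.
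\end{proof}

Call $G$ \emph{settled} if $\Gamma(G)\cap G=\emptyset$. In that case $G=G^+$, and all positions in $J(G)$ are isolated. A \emph{block} of $G$ is a maximal set of consecutive positions that are not isolated.

\begin{lemma}\label{lem:pivots}
If $G$ is settled, one can choose one position in each block, called its \emph{pivot}, such that any two players connected in $G$ are connected by a path all of whose positions are pivots.
\end{lemma}

\begin{proof}
Write $w_j=w_j(G)$. A block contains the middle of the smallest segment that includes it. Since the block misses $J(G)$, that segment is not overloaded. Hence each block has total weight at most $1/L$.

A set $R$ of nonisolated positions partitions the players into classes, two players being in the same class if they are connected through positions in $R$. Let $\varphi(R)$ be the number of classes minus the number of components of $G$ that contain a player. Then $0\leq\varphi(R)<n$, and we seek pivots with $\varphi=0$.

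Start with $R=\emptyset$ and perform $L$ rounds. In each round, add every position $j$ independently with probability $w_j$. At the start of a round, at least $\varphi(R)$ classes $S$ have $\delta_G(S)\neq\emptyset$. For each of them, the definition of the weights gives $\sum_{j\in\delta_G(S)}w_j\geq1$. So $S$ merges with another class with probability at least $1-1/e$. The number of classes drops by at least half the number of classes involved in merges. Thus each round multiplies the expectation of $\varphi$ by at most $1-(1-1/e)/2<0.7$, and in the end
\[
\mathbb E\,\varphi(R)<n\cdot0.7^L<1.
\]
The final set $R$ contains the positions independently, with probabilities $\pi_j\leq Lw_j$. These sum to at most one in each block.

Adding a position lowers $\varphi$ by one less than the number of classes among its neighbors, and this number cannot grow when classes merge. Hence, for all $T$ and $U$,
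\[
\varphi(T)-\varphi(T\cup U)\leq\sum_{j\in U}\bigl(\varphi(T)-\varphi(T\cup\{j\})\bigr).
\]
Let $U$ be the part of $R$ in one block, and let $T$ be the rest. By independence, the expectation of the right side is $\sum_j\pi_j\,\mathbb E[\varphi(T)-\varphi(T\cup\{j\})]$, summed over the block. This is at most the largest of the expectations in the sum. So $U$ can be replaced by a single fixed position of the block without increasing $\mathbb E\,\varphi$. Doing this for one block after another yields pivots with $\varphi<1$, and so $\varphi=0$.
\end{proof}

\begin{lemma}\label{lem:seeds}
Let $G$ be settled and have $c$ components, counting isolated vertices. Consider cuts $x_1,\dots,x_{n-1}$ and values $u_1,\dots,u_n$ that satisfy
\begin{equation}\label{eq:ties}
F_i(x_j)-F_i(x_{j-1})=u_i\qquad\text{for all }(i,j)\in G.
\end{equation}
There is a set of $c-1$ of these variables, called \emph{seeds} and depending only on $G$, such that every solution is determined by its seeds. If the seeds of a solution are reachable, so are all its cuts.
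\end{lemma}

\begin{proof}
Take as seeds the left cut of each pivot, every cut variable that bounds no position of a block, and one $u_i$ from each component that contains a player.

Suppose there are $q$ isolated positions and $k$ blocks. Since positions $1$ and $n$ are isolated, the positions in blocks are bounded by exactly $n-q+k$ of the variables $x_1,\dots,x_{n-1}$. So $k+(n-1)-(n-q+k)=q-1$ seeds are cuts. Another $c-q$ seeds are values, which gives $c-1$ in total.

By positivity, any two of the three variables in an equation of~\eqref{eq:ties} determine the third. If those two are reachable, so is the third. Once $u_i$ is known for one neighbor $i$ of a pivot, we obtain the right cut of that pivot, and then $u_{i'}$ for all its neighbors $i'$. By Lemma~\ref{lem:pivots}, this determines all $u_i$. Every position of a block has a neighbor, so the remaining cuts follow by moving left and right from the pivots.
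\end{proof}

\subsection{Proof of Termination}\label{sec:fixed}

Suppose first that, for some $i$, the cuts $F_i^{-1}(j/n)$ admit an envy-free assignment. These cuts are reachable, and we are done. So assume that this is not the case.

Then there is an $\eta$ with $0<\eta<\min\{\varepsilon,1/n\}$ such that
\begin{equation}\label{eq:eta}
\text{every contiguous division with $v_i(C_j)\leq v_i(C_i)+\eta$ for all $i,j$ is proportional.}
\end{equation}
Otherwise, compactness would give a contiguous envy-free division in which some player receives at most $1/n$. That player would value every interval at exactly $1/n$, which we have excluded.

A \emph{state} is a pair $z=(x,d)$ of cuts $0=x_0\leq\dots\leq x_n=1$ and discounts $d\in[0,\eta]^{n\times n}$. The set $Z$ of states is compact and convex. Put
\[
v_{ij}(z)=v_i(x_{j-1},x_j),\qquad
u_i(z)=\max_j\,(v_{ij}(z)-d_{ij}),\qquad
D(z)=\{(i,j):v_{ij}(z)-d_{ij}=u_i(z)\}.
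\]
Thus $D(z)$ joins each player to the positions that he or she likes best after discounting.

\begin{lemma}\label{lem:fixed}
For every continuous map $g\colon Z\to[0,\eta]^{n\times n}$ there is a state $z=(x,d)$ such that $d=g(z)$ and $D(z)$ is connected and has a perfect matching.
\end{lemma}

\begin{proof}
Let $\mu_j=1-1/n$ for $j<n$ and $\mu_n=2-1/n$, so that $\sum_j\mu_j=n$. For a nonnegative $n\times n$ matrix $y$ with row sums one, put $s_j(y)=\mu_j-\sum_iy_{ij}$. Then $\sum_js_j(y)=0$.

Map $(x,d,y)$ to the set of all $(x',d',y')$ such that $x'$ maximizes $\sum_j(x'_j-x'_{j-1})s_j(y)$, $d'=g(x,d)$, and $y'$ is supported on $D(x,d)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,d,y)$. Write $z=(x,d)$.

Every position of positive length maximizes $s_j(y)$. A position $j$ of length zero is isolated in $D(z)$, because $u_i(z)\geq1/n-\eta>0$ for all $i$. It would therefore have $s_j(y)=\mu_j>0$, and then all $s_j(y)$ would be positive, which is impossible. Hence all lengths are positive, and all $s_j(y)$ equal zero. That is, $y$ has column sums $\mu_j$.

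Any $k$ columns of $y$ have total sum greater than $k-1$, so any $k$ positions have at least $k$ neighbors in $D(z)$. Hall's theorem gives a perfect matching. A component of $D(z)$ that does not contain position $n$ would have $k$ positions, $1\leq k<n$, and exactly $k-k/n$ players. This is not an integer, so $D(z)$ is connected.
\end{proof}

We also need a classical fact from dimension theory (see~\cite{HW41}), whose short proof we include.

\begin{lemma}\label{lem:avoid}
Let $Q\subseteq\R^N$ be compact with empty interior. Every continuous map $f\colon Q\to\R^N$ can be uniformly approximated by continuous maps that have no zero.
\end{lemma}

\begin{proof}
Approximate $f$ by a polynomial map $P$. By Sard's theorem we may assume, after subtracting a small constant, that $0$ is a regular value of $P$. Then $P$ has only finitely many zeros $\zeta$ within distance one of $Q$. The union of the corresponding sets $\zeta-Q$ is nowhere dense. For a small vector $w$ outside this union, $y\mapsto P(y+w)$ is close to $f$ and has no zero on $Q$.
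\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For a state $z$ and a tolerance $\tau\geq0$, define
\[
e_{ij}(z)=u_i(z)-v_{ij}(z)+2d_{ij},\qquad
G_\tau(z)=\{(i,j):e_{ij}(z)\leq\tau\},\qquad
\Gamma^*(z)=\bigcup_{\tau\geq0}\Gamma(G_\tau(z)).
\]
We have $e_{ij}(z)\geq d_{ij}\geq0$, so $G_0(z)$ consists of the edges of $D(z)$ that have no discount.

Each set $U_{ij}=\{z:(i,j)\in\Gamma^*(z)\}$ is open in $Z$. Indeed, given $z$ and $\tau$, choose $\tau'>\tau$ such that no entry of $e(z)$ lies in $(\tau,\tau']$. Then $G_{\tau'}(z')=G_\tau(z)$ for all $z'$ near $z$. We can therefore fix continuous functions $\chi_{ij}\colon Z\to[0,\eta]$ that are positive exactly on $U_{ij}$.

Call a state $z=(x,d)$ \emph{consistent} if $\{(i,j):d_{ij}>0\}=\Gamma^*(z)$ and $D(z)$ is connected and has a perfect matching. Given a consistent state, assign the intervals according to such a matching. Player $p_i$ receives at least $u_i(z)$ and values position $j$ at most $u_i(z)+d_{ij}$. So all envy is at most $\eta$, and the division is proportional by~\eqref{eq:eta}. Moreover, $p_i$ can envy the owner of position $j$ only if $(i,j)\in\Gamma^*(z)$. The graphs $G_\tau(z)$ form a finite chain, so the division is acceptable by Lemma~\ref{lem:chain}.

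It remains to find a consistent state whose cuts are reachable. Suppose that there is none.

The \emph{type} of a consistent state $z$ is the pair $(\Gamma^*(z),D(z))$. Fix a type $(\Delta,D)$ that occurs, and put $G=D\setminus\Delta$. For each state $z$ of this type we have $G=G_0(z)$, and hence $\Gamma(G)\subseteq\Delta$. Thus $G$ is settled, and $(x,u(z))$ solves~\eqref{eq:ties}. Let $c$ be the number of components of $G$. Since $D$ is connected, $|D\cap\Delta|\geq c-1$.

For a state $z$ of this type, let $\Psi(z)$ list the $c-1$ seeds of $(x,u(z))$ and the discounts $d_{ij}$ with $(i,j)\in\Delta\setminus D$. This is a continuous map into a space of dimension
\[
c-1+|\Delta\setminus D|\ \leq\ |\Delta|.
\]
It is injective: the seeds determine $x$ and $u(z)$ by Lemma~\ref{lem:seeds}, the discounts on $D\cap\Delta$ equal $v_{ij}(z)-u_i(z)$, and those outside $\Delta$ are zero. Its image has empty interior. Otherwise, since reachable points and values are dense, some state of this type would have reachable seeds, and then reachable cuts by Lemma~\ref{lem:seeds}. After padding $\Psi$ with zero coordinates, we conclude that every compact set $Q$ of states of this type is homeomorphic to a compact subset of $\R^{\Delta}$ with empty interior.

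Let $\mathcal T$ be the set of continuous maps $t\colon Z\to(0,1)^{n\times n}$ with the supremum norm. It is a nonempty open subset of a Banach space. Say that a state $z=(x,d)$ \emph{solves} $t$ if
\[
d_{ij}=t_{ij}(z)\,\chi_{ij}(z)\qquad\text{for all }i,j.
\]
For $Q$ as above, let $\mathcal T_Q$ be the set of those $t\in\mathcal T$ that no state in $Q$ solves. Equivalently, $t\in\mathcal T_Q$ if the continuous map
\[
Q\to\R^\Delta,\qquad z\mapsto\bigl(t_{ij}(z)-d_{ij}/\chi_{ij}(z)\bigr)_{(i,j)\in\Delta}
\]
has no zero. The set $\mathcal T_Q$ is open because $Q$ is compact. It is also dense. By Lemma~\ref{lem:avoid}, an arbitrarily small change of $t$ on $Q$ removes all zeros, and by Tietze's theorem this change extends to an equally small change on $Z$.

The consistent states of one type form the intersection of an open and a closed subset of $Z$, and so a countable union of compact sets. There are finitely many types. By Baire's theorem, some $t\in\mathcal T$ is solved by no consistent state. But Lemma~\ref{lem:fixed}, applied to $g_{ij}=t_{ij}\chi_{ij}$, gives a state that solves $t$ and whose graph $D(z)$ is connected and has a perfect matching. Its discounts are positive exactly on $\Gamma^*(z)$, so it is consistent. This contradiction shows that the protocol in Figure~\ref{fig:protocol} stops.
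\end{proof}

\section{Proofs of Theorems~\ref{thm:bounded} and~\ref{thm:linear}}\label{sec:lower}

In this section there are $n_A$ players with valuation $v_A$ and $n_B\leq n_A$ players with valuation $v_B$. We rescale the cake and the two valuations as convenient. Among many players with the same valuation, avoiding envy forces many exact ties. We first show which systems of ties cannot be produced by queries, and then construct cakes on which every division with little envy contains such a system.

\subsection{Ties That Cannot Be Produced}

Prescribe two strictly increasing sequences of rational values, both starting with $0$, at the points $0,1,2,3,4$. A pair $(\alpha,\beta)$ of functions on $[0,4]$ is \emph{admissible} if both are continuous and strictly increasing and take the prescribed values. A \emph{procedure} deterministically asks for numbers $\alpha(y)$, $\beta(y)$, $\alpha^{-1}(q)$, or $\beta^{-1}(q)$. The \emph{mark} of a query is the point $y$ in the first two cases and the answer in the last two.

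\begin{definition}
A nonempty finite set $Y\subseteq[0,4]\setminus\mathbb Z$ is \emph{entangled} if, for every $y\in Y$ and for both $h=\alpha$ and $h=\beta$, the number $h(y)$ is a rational linear combination of $1$ and the numbers $h(y')$, $y'\in Y\setminus\{y\}$.
\end{definition}

\begin{lemma}\label{lem:adversary}
\begin{enumerate}
\item If a procedure stops on every admissible pair, then there is an admissible pair on which no set of its marks is entangled.
\item Let $\Pi_1,\Pi_2,\dots$ be procedures that each make exactly $N$ queries. Then there are an admissible pair and a subsequence of the procedures such that, on this pair, the $t$th marks converge for every $t\leq N$, and no set of the limits is entangled.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, start with the piecewise linear interpolation of the prescribed values, and let $\sigma>0$ be its least slope. For $t=1,2,\dots$, let $y_t$ be the $t$th mark on the current pair. If $y_t$ is an integer or an earlier mark, change nothing. Otherwise, let $h$ be the function that the $t$th query does \emph{not} concern. Add to $h$ a tent function centered at $y_t$, with slopes at most $\sigma2^{-t-1}$ in absolute value, whose closed support contains no integer and none of $y_1,\dots,y_{t-1}$. Choose its height so that $h(y_t)$ avoids the countably many rational combinations of $1,h(y_1),\dots,h(y_{t-1})$.

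This change preserves the first $t$ answers, and later changes preserve both functions at $y_1,\dots,y_t$. All slopes remain at least $\sigma/2$. If the process went on forever, the pairs would converge to an admissible pair on which the procedure does not stop. So it ends. In any nonempty set of noninteger marks, the mark whose first occurrence is latest violates the definition of entanglement.

For the second part, at stage $t$ pass to a subsequence along which the $t$th queries concern the same function and their marks, on the current pair, converge. Call the limit $y_t$ and proceed as before. The earlier marks converge to points outside the support of the tent. So the first $t$ answers are preserved for all but finitely many procedures of the subsequence, and we discard those. After $N$ stages, the conclusion follows as in the first part.
\end{proof}

\subsection{Little Envy Forces Many Ties}

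Given numbers $a$ and $b$, call an interval $I$ an \emph{$A$-piece} if $v_A(I)=a$ and $v_B(I)\leq b$. Call it a \emph{$B$-piece} if $v_A(I)\leq a$ and $v_B(I)=b$.

\begin{lemma}\label{lem:labels}
Consider a proportional division with at most $n+s$ intervals and at most $E$ envy-relations, and let $f=2E/n_B+2s$. There are $a\geq v_A(C)/n$ and $b\geq v_B(C)/n$ for which each interval can be labeled as an $A$-piece, as a $B$-piece, or as \emph{irregular}, such that at most $f$ intervals are irregular, at least $n_A-f$ are $A$-pieces, and at least $n_B-f$ are $B$-pieces.
\end{lemma}

\begin{proof}
Say that a player $q$ \emph{conflicts} with a player $p$ if $p$ envies $q$, or if $q$ has the same valuation as $p$ and envies $p$. Let $E_A$ and $E_B$ count the envy-relations whose envious player has valuation $v_A$ and $v_B$, respectively. By averaging, there is a player with valuation $v_A$ with whom at most $2E_A/n_A$ players conflict. Let $a$ be the value of this player's own portion. Define $b$ in the same way, from a player with whom at most $2E_B/n_B$ players conflict.

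Declare an interval irregular if its owner conflicts with one of these two players or owns several intervals. The owners of several intervals have at most $2s$ intervals in total, so at most $f$ intervals are irregular. Every other interval is an entire portion. It is an $A$-piece or a $B$-piece according to its owner's valuation, and we label it so.
\end{proof}

From now on, the terms $A$-piece and $B$-piece refer to these labels, and a \emph{piece} is an interval that is not irregular.

\subsection{The Linear Bound}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $n_A=\lceil n/2\rceil$ and $n_B=\lfloor n/2\rfloor\geq5$. The cake is $[0,4]$, and $v_A$ and $v_B$ have cumulative functions $\alpha$ and $\beta$. We prescribe the $v_A$-values $1,n+1,1,n+2$ and the $v_B$-values $n+1,1,n+2,1$ for the four unit cells. Run the protocol, and then evaluate $\alpha$ at each cut of its division. By Lemma~\ref{lem:adversary}, there is an admissible pair for which no set of cuts is entangled.

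Suppose that this division has fewer than $n_B/2$ envy-relations. By Lemma~\ref{lem:labels}, all its intervals are pieces, and
\[
2<a,b\leq(2n+5)/5<(n+1)/2.
\]
So no cell is covered by two pieces, and each cell contains a whole piece. As $a,b>1$, this is a $B$-piece in the first and third cells and an $A$-piece in the others. Group the pieces into maximal stretches with the same label. There are at least two stretches of each label. Let $Y$ be the set of noninteger points at which two stretches meet.

If $Y$ were empty, the stretches would be the four cells. Then $n+1$ and $n+2$ would both be integer multiples of $b>2$, which is impossible. Each $y\in Y$ is an endpoint of a stretch of $A$-pieces. Its $v_A$-value is a rational multiple of the $v_A$-value of another such stretch, which does not have $y$ as an endpoint. This expresses $\alpha(y)$ as a rational combination of $1$ and values of $\alpha$ on $Y\setminus\{y\}$. The same holds for $\beta(y)$. So $Y$ is entangled, a contradiction.
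\end{proof}

\subsection{The Quadratic Bound}

We now need a cake on which an entangled set appears even if a constant fraction of the intervals is irregular. Let $\theta=1/100$. For the four unit cells of $[0,4]$, prescribe the following increments of $(\alpha,\beta)$:
\[
(\theta,\tfrac32),\qquad(1,\theta),\qquad(\theta,\tfrac32),\qquad(1,\theta).
\]

A \emph{gadget} is an interval with local coordinates $[0,9]$. On $[0,4]$, the valuations $v_A$ and $v_B$ are given by $\alpha$ and $\beta$. On $[5,9]$, they are the mirror images of these under $y\mapsto9-y$. On the \emph{central cell} $[4,5]$, they are uniform with values $(\theta,1)$. The \emph{center} of the gadget is the point $9/2$. For $y\in[0,4]$, the points with local coordinates $y$ and $9-y$ have \emph{folded position} $y$.

A \emph{spacer} is a unit cell on which the valuations are uniform with values $(1,\gamma)$, where $\gamma\geq0$. The cake consists of $m$ repetitions of a spacer followed by a gadget, all with the same pair $(\alpha,\beta)$. Both valuations are positive if $\gamma>0$.

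The unit cells of this cake alternate between $5m$ \emph{$A$-cells}, of $v_A$-value $1$, and $5m$ \emph{$B$-cells}, of $v_A$-value $\theta$. Thus $v_A(C)=5.05m$. The $m$ central cells have $v_B$-value $1$, and the other $4m$ $B$-cells have $v_B$-value $3/2$.

\begin{lemma}\label{lem:structure}
Let $\gamma=0$, $a\geq0.515$, $b\geq0$, and $0\leq f<m/5-6$. Suppose that the cake is partitioned into labeled intervals, with at least $5.4m-f$ $A$-pieces, at least $4.4m-11-f$ $B$-pieces, and at most $f$ irregular intervals, which may have length zero. Then the folded positions of the cuts contain an entangled set.
\end{lemma}

\begin{proof}
The \emph{vicinity} of a cell is its union with the adjacent cells. A piece is \emph{central} if it has the center of a gadget in its interior.

\medskip\noindent
\textbf{Step 1: There are more than $f+1$ central pieces of each label.}
We have $a\leq5.05m/(5.4m-f)<1$, so no piece contains an $A$-cell. Since $2a>1+2\theta$,
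\begin{equation}\label{eq:vicA}
\text{the vicinity of an $A$-cell contains at most one $A$-piece.}
\end{equation}
An interval that contains no $B$-cell lies in the vicinity of an $A$-cell. Hence at least $0.4m-f>0$ of the $A$-pieces contain a $B$-cell. This gives $b\geq1$, so $2b>3/2+2\theta$, and
\begin{equation}\label{eq:vicB}
\text{the vicinity of a $B$-cell contains at most one $B$-piece.}
\end{equation}

Every $B$-piece lies in the vicinity of a $B$-cell. By~\eqref{eq:vicB}, at least $0.4m-11-f>f+1$ of them lie in vicinities of central cells. These pieces are central, because each half of such a vicinity has $v_B$-value $1/2+\theta<b$. It also follows that $b\leq1+2\theta$, so no piece contains a noncentral $B$-cell. The $A$-pieces that contain a $B$-cell are therefore central, and there are at least $0.4m-f>f+1$ of them.

\medskip\noindent
\textbf{Step 2: Almost all central pieces are anchored.}
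Consider points $y_k\in(k-1,k)$, $1\leq k\leq4$, with
\begin{equation}\label{eq:anchor}
\beta(y_1)=\beta(y_3)-\beta(y_2)=b,\qquad
\alpha(y_2)-\alpha(y_1)=\alpha(y_4)-\alpha(y_3)=a.
\end{equation}
By strict monotonicity, there is at most one such quadruple. A gadget is \emph{anchored on the left} if $y_1,\dots,y_4$ are cuts in its local coordinates and it has a central piece starting at $y_4$. Being \emph{anchored on the right} is the mirror image of this condition.

The pieces form at most $f+1$ maximal runs of consecutive pieces. Take two consecutive gadgets whose centers lie in the interior of the same run. We claim that the first is anchored on the right or the second is anchored on the left.

Consider the piece that covers the points immediately to the left of the spacer between them, and the piece that covers the points immediately to its right. No piece contains a spacer or a noncentral $B$-cell, so these two pieces are distinct and lie in the vicinity of the spacer. By~\eqref{eq:vicA}, one of them is a $B$-piece. By symmetry, let it be the right one, and use the coordinates of the second gadget. As $\gamma=0$, this piece ends at a point $y_1\in(0,1)$ with $\beta(y_1)=b$. We follow the next four pieces.
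\begin{itemize}
\item The first ends before $2$, so it is an $A$-piece by~\eqref{eq:vicB}. Since $a>\theta$, it ends at some $y_2\in(1,2)$.
\item The second ends before $3$, so it is a $B$-piece by~\eqref{eq:vicA}. Since $b>\theta$, it ends at some $y_3\in(2,3)$.
\item The third ends before $4$, so it is an $A$-piece by~\eqref{eq:vicB}. It ends at some $y_4\in(3,4)$.
\item If the fourth ended at or before the center, it could not be an $A$-piece by~\eqref{eq:vicA}, and its $v_B$-value would be at most $1/2+\theta<b$. So it is central.
\end{itemize}
These points satisfy~\eqref{eq:anchor}, which proves the claim.

If a run has $k$ centers in its interior, the claim provides $k-1$ anchors among these $k$ gadgets. So either some gadget is anchored on both sides, or each run has at most one central piece whose gadget is not anchored.

\medskip\noindent
\textbf{Step 3: An entangled set.}
Eliminating $a$ and $b$ from~\eqref{eq:anchor} gives a rational relation that involves each of $\beta(y_1),\beta(y_2),\beta(y_3)$, and one that involves each of $\alpha(y_1),\dots,\alpha(y_4)$. Let $g_A=2\alpha(4)+\theta$ and $g_B=2\beta(4)+1$ be the values of a whole gadget. Both are rational.

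\smallskip\noindent
\textbf{Case 1:} Some gadget is anchored on both sides, and its central piece is an $A$-piece. Then $[y_3,9-y_3]$ consists of three $A$-pieces, so
\[
g_A-2\alpha(y_3)=3\alpha(y_2)-3\alpha(y_1).
\]
Together with the relation for $\beta$, this shows that $\{y_1,y_2,y_3\}$ is entangled.

\smallskip\noindent
\textbf{Case 2:} Some gadget is anchored on both sides, and its central piece is a $B$-piece. Then $g_B-2\beta(y_4)=\beta(y_1)$, and $\{y_1,y_2,y_3,y_4\}$ is entangled.

\smallskip\noindent
\textbf{Case 3:} No gadget is anchored on both sides. By Steps~1 and~2, some anchored gadget has a central $A$-piece and another has a central $B$-piece. After mirroring where necessary, these pieces have local coordinates $[y_4,w]$ and $[y_4,w']$, respectively. Since $v_A$ is positive and $v_A(y_4,w')\leq a=v_A(y_4,w)$, we have $w'\leq w$. Hence
\[
b=v_B(y_4,w')\leq v_B(y_4,w)\leq b.
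\]
Moreover, $w>5$ by~\eqref{eq:vicA}, and $w<6$ because no piece contains an $A$-cell. The folded position $y_5=9-w$ thus lies in $(3,4)$ and satisfies
\[
g_A-\alpha(y_4)-\alpha(y_5)=\alpha(y_2)-\alpha(y_1),\qquad
g_B-\beta(y_4)-\beta(y_5)=\beta(y_1).
\]
If $y_5=y_4$, we have the relation of Case~2. Otherwise, $\{y_1,\dots,y_5\}$ is entangled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $m=\lceil n/9.8\rceil$, $n_A=\lceil5.4m\rceil$, and $n_B=n-n_A$. Then $n\leq9.8m$ and $4.4m-11\leq n_B\leq n_A$. Suppose that the protocol leaves at most $n^2/300$ envy-relations on every profile under consideration. On each of our cakes, Lemma~\ref{lem:labels} then gives a labeling with $a\geq5.05m/n>0.515$ and
\[
f=\frac{2n^2}{300\,n_B}+\frac{2n}{500}\leq0.185m+O(1).
\]
So $f<m/5-6$ if $n$ is large.

For fixed $\gamma$, every query about the cake can be answered with at most one query to $(\alpha,\beta)$. Simulate the protocol in this way, and afterwards evaluate $\alpha$ at the folded position of every cut that has one. This defines a procedure $\Pi(\gamma)$ whose marks include all folded positions of cuts.

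If the protocol is finite for nonnegative valuations, then $\Pi(0)$ stops on every admissible pair. By Lemma~\ref{lem:structure}, its marks always contain an entangled set. This contradicts the first part of Lemma~\ref{lem:adversary}.

Now let the protocol be finite bounded for positive valuations. The procedures $\Pi(1/k)$, $k\geq1$, have a common query bound, so we may pad them to make the same number of queries. Take the pair and the subsequence given by the second part of Lemma~\ref{lem:adversary}. Pass to a further subsequence along which the number of intervals and their sequence of labels are constant, and along which the cuts and the numbers $a$ and $b$ converge.

The cumulative functions of the cakes converge uniformly to those for $\gamma=0$. The equations and weak inequalities that define $A$-pieces and $B$-pieces therefore hold in the limit, and the limit partition satisfies the hypotheses of Lemma~\ref{lem:structure}. So the folded positions of its cuts contain an entangled set. Each point of this set is a limit of folded positions of cuts along the subsequence, and hence one of the finitely many limits of marks. This contradicts the choice of the pair.
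\end{proof}

\begin{remark}
Boundedness is used only to let $\gamma$ tend to zero with a fixed number of queries. For every $\gamma>0$, the protocol in Figure~\ref{fig:protocol} does find an acceptable division of the cake above.
\end{remark}

\section{Related Work and Discussion}\label{sec:related}

The DGEF is due to Lindner and Rothe~\cite{LR09}. Among the contiguous protocols they analyze, Last Diminisher has the highest DGEF. Their own protocol ends with the Selfridge--Conway protocol and is not contiguous. Brams, Jones, and Klamler~\cite{BJK11} count the players envied by the most envious player. They show that Divide and Conquer~\cite{EP84} minimizes this number within a particular class of proportional procedures with $n-1$ cuts. Divide and Conquer assures a player of not envying about $\log_2n$ others. The protocol of Theorem~\ref{thm:finite} lies outside their class and raises this number to $n-O(\sqrt n\log^2n)$.

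For portions with many pieces, the query bound of Aziz and Mackenzie~\cite{AM16} has been reduced to single exponential by Ye and Bai~\cite{YB26}, to polynomial in expectation by Mackenzie and Suzuki~\cite{MS26a}, and to polynomial in the worst case by Aziz~\cite{Azi26}. Theorem~\ref{thm:bounded} implies that a deterministic bounded protocol must make linearly many cuts beyond the minimum of $n-1$, even to achieve proportionality with $o(n^2)$ envy-relations.

The closest impossibility result is Stromquist's~\cite{Str08}. It has been made quantitative with respect to the \emph{intensity} of envy: Br\^anzei and Nisan~\cite{BN22} and Mackenzie and Suzuki~\cite{MS26b} bound the number of queries needed for a contiguous division with envy at most $\varepsilon$. Such a division may still have quadratically many envy-relations, and these lower bounds do not count envious pairs. Other relaxations allow part of the cake to be discarded~\cite{SHA16}, or forbid envy only along a graph that is fixed in advance~\cite{AKP17}. In our setting the whole cake is allocated, and the envious pairs may depend on the valuations.

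Several of our tools are borrowed. Lemma~\ref{lem:fixed} follows the established way of combining a fixed-point theorem with Hall's theorem~\cite{Woo80,Gal84}; see Meunier and Su~\cite{MS19} for the use of unequal marginals. Sampling with probabilities inversely proportional to connectivity, as in Lemma~\ref{lem:pivots}, comes from graph sparsification~\cite{BK96,FHHP11}, and the merging rounds are those of Bor\r{u}vka's algorithm. The forests in Lemma~\ref{lem:chain} are the sparse connectivity certificates of Nagamochi and Ibaraki~\cite{NI92}. Perturbing the valuation of a player who did not make the latest mark, as in Lemma~\ref{lem:adversary}, is the usual adversary technique in cake-cutting~\cite{RW98,Str08}.

\section{Conclusions}\label{sec:concl}

For contiguous portions, finite boundedness has a price in terms of the DGEF. With positive valuations, a finite proportional protocol can guarantee a fraction $1-o(1)$ of all envy-free-relations, and no finite bounded one can. With nonnegative valuations, no finite one can either.

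These results are asymptotic and concern deterministic protocols. In particular, the bound of Theorem~\ref{thm:finite} improves on Last Diminisher only for very large $n$. Two gaps remain. For finite protocols and positive valuations, the optimal number of envy-relations lies between $\Omega(n)$ and $O(n^{3/2}\log^2n)$. For finite bounded protocols it is $\Theta(n^2)$, but the coefficient of $n^2$ is only known to lie between $1/300$ and $1/2$.

\end{document}
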